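# A Finite-Sample Wilks Theorem for the Markowitz Portfolio and the Precision Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample bounds are given for the null distribution of the likelihood ratio statistic for any $m$ linear constraints on the Markowitz portfolio and the precision matrix. Returns on $p$ assets are assumed independent and Gaussian, the alternative is unrestricted, and $\nu=n-p-2>0$. Dempster's covariance selection test is covered for every graph, decomposable or not. Let $D$ be the statistic per observation, with any nonzero targets of the constraints multiplied by $n/\nu$.

It is shown that, for an absolute constant $C$ and $\nu>C\sqrt m$, the moment generating function of $(\nu-C\sqrt m)D$ is at most that of $\chi^2_m$ on the positive axis. It is also shown that $D$ lies stochastically between $\chi^2_m/(\nu+90(r+4))$ and $\chi^2_m/(\nu-15(r+2))$, the latter when its denominator is positive. Here $r\le\min(m,p+1)$ is a rank of the constraints. The corrections are of optimal order, and none depends on the population parameters. As a consequence, comparing $\nu D$ with $\chi^2_m$ is asymptotically valid for every such hypothesis when $m=o(\nu)$, and can fail when $m$ is proportional to $\nu$. The results extend to inequality constraints and to conditional expectation models with exogenous features.

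## 1 Introduction

For $p$ assets with mean return $\mu$ and covariance $\Sigma$, the Markowitz portfolio is $\Sigma^{-1}\mu$. [15] Together with the precision matrix $\Sigma^{-1}$, it forms the natural parameter of the Gaussian model. Many practical questions are linear in this parameter: whether some assets can be dropped, whether two sectors deserve equal weight, or whether given pairs of assets are conditionally independent.

Pav treated these questions together, by locating both objects in the inverse of an augmented second moment matrix. [16] His likelihood ratio test contains the covariance selection test of Dempster, and the zero-weight test of Britten-Jones. [7, 4] It is calibrated by Wilks' theorem, which holds $p$ and the number of constraints fixed. [20] Portfolio problems seldom have so much data.

Finite-sample theory for the test has relied on decomposability. For a decomposable graph the likelihood ratio is a product of independent beta variables. [14] The closest precedent for our work is that of Porteous, who obtained stochastic inequalities between the statistic and chi-square laws in that case. [17] For other graphs there is in general no such factorization. Eriksen proposed beta approximations, and there are conditional tests based on a directional $p$-value or on resampling. [9, 6, 8, 21]

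In growing dimension, Portnoy gave sufficient conditions for Wilks' theorem in exponential families. [18] He, Meng, Zeng and Xu found the exact boundary for seven classical Gaussian tests, whose moments are explicit. [11] The general error bounds of Anastasiou and Reinert depend on the model and on the true parameter. [1] We know of no earlier finite-sample bound of Porteous' type, with Wilks' degrees of freedom, for general graphs or general linear hypotheses.

Here we give two such bounds, for Gaussian returns and the unrestricted alternative. The unconstrained parameters cost $p+2$ observations. The constraints then cost at most a constant times $\sqrt m$ further observations, whatever their form, in the sense of moment generating functions (Theorem 3.1). In the stronger sense of stochastic order, they change the effective sample size by at most a constant times a rank $r\le m$, in either direction (Theorem 3.2).

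The two bounds describe different phenomena. The chi-square approximation can become inaccurate once $m$ is of order $(n-p)^{2/3}$. The resulting test nevertheless keeps its level, asymptotically, for all $m=o(n-p)$.

## 2 The augmented second moment

We work in the Gaussian form of Pav's conditional expectation model. [16] The returns are independent, with
$$x_i\sim N(Bf_i,\;s_i^{-2}\Sigma),\qquad i=1,\dots,n.$$
The features $f_i\in\mathbb R^k$ and weights $s_i>0$ are fixed and known, and $\Gamma=n^{-1}\sum s_i^2f_if_i^\top$ is invertible. Identically distributed returns are the case $k=1$, $f_i=s_i=1$, $B=\mu$. Throughout,
$$d=k+p,\qquad \nu=n-d-1>0 .$$

Let $\tilde x_i=s_i(f_i^\top,x_i^\top)^\top$, $S=\sum\tilde x_i\tilde x_i^\top$ and $\Theta=\mathrm E S/n$. Block inversion gives
$$\Theta^{-1}=\begin{bmatrix}\Gamma^{-1}+B^\top\Sigma^{-1}B&-B^\top\Sigma^{-1}\\-\Sigma^{-1}B&\Sigma^{-1}\end{bmatrix}.$$
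The upper left block of $S$ is fixed. The other entries have density proportional to
$$(\det S)^{\nu/2}\exp\{-\tfrac12\operatorname{tr}(\Theta^{-1}S)\},\qquad S\succ0. \tag{1}$$
This is the product of the normal density of the least squares coefficients and the Wishart density, on $n-k$ degrees of freedom, of the residual cross products. The change of variables has constant Jacobian.

### 2.1 The likelihood ratio statistic

**Definition 2.1.** Let $A_1,\dots,A_m$ be linearly independent symmetric $d\times d$ matrices whose upper left $k\times k$ blocks vanish, and let $\mathcal V$ be their span. The null hypothesis is
$$H_0:\ \operatorname{tr}(A_j\Theta^{-1})=a_j,\qquad j=1,\dots,m.$$
Its *rank* is
$$r=\max_{u\in\mathbb R^d}\dim\{Uu:U\in\mathcal V\}\le\min(m,d).$$
The test statistic is
$$D=D(a)=\sup_\lambda\Big\{\log\det\Big(S+\sum_j\lambda_jA_j\Big)-\frac{\lambda^\top a}{\nu}\Big\}-\log\det S, \tag{2}$$
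with the supremum restricted to positive definite matrices.

The first order conditions in (2) are the likelihood equations of Dempster and Pav, with targets $na_j/\nu$. Thus $nD$ is the usual statistic $-2\log\Lambda$ for those targets. When $a=0$, as in covariance selection, the rescaling has no effect. Otherwise it compensates for the bias of the inverse sample moment.

### 2.2 Conditioning

For an $m$-dimensional space $V$ of symmetric matrices, define
$$F(Z)=\operatorname{tr}Z-\log\det(I+Z)\quad\text{on}\quad\Omega=\{Z\in V:I+Z\succ0\}.$$
For $\beta>0$, let $\mu_\beta$ be the probability density on $\Omega$ proportional to $e^{-\beta F}$. The next lemma is the conditioning used for directional tests. [6]

**Lemma 2.2.** Under $H_0$, conditional on the coset $S+\mathcal V$, the statistic $D$ has the law of $F(Z)$ with $Z\sim\mu_{\nu/2}$. The space $V$ depends on the coset and is congruent to $\mathcal V$, so it has the same $m$ and $r$.

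*Proof.* On the coset, the density (1) is strictly log-concave, and vanishes at the boundary and at infinity. Its mode $S_0$ satisfies $\operatorname{tr}(\Theta^{-1}U)=\nu\operatorname{tr}(S_0^{-1}U)$ for $U\in\mathcal V$. Put $V=S_0^{-1/2}\mathcal VS_0^{-1/2}$ and $Z=S_0^{-1/2}SS_0^{-1/2}-I$. The ratio of the density at $S$ to that at $S_0$ is $e^{-\nu F(Z)/2}$. Under $H_0$ it is also $e^{-\nu D/2}$, by (2). ∎

### 2.3 Volumes

From now on write
$$X=I+Z,\quad Y=X^{-1},\quad R=Z^2Y=X+Y-2I,\quad q=\operatorname{tr}R .$$
Corresponding eigenvalues are written $z,x,y$ and $\rho=z^2y$. From $z^2=\rho(1+z)$, and the symmetry of $\rho$ in $x$ and $y$, we have
$$|z|\le\rho+\sqrt\rho,\qquad|1-y|\le\rho+\sqrt\rho,\qquad y\le2+\rho. \tag{3}$$

Let $\mathcal I_t(\psi)=\int_{F\le t}\psi\,dZ$, $v(t)=\mathcal I_t(1)$ and $b=v'/v$. The function $F$ is strictly convex with compact sublevel sets, and its only critical point is $0$. So $v$ is smooth on $(0,\infty)$, with $v'>0$. By the Brunn–Minkowski inequality $v$ is log-concave, that is, $b$ is nonincreasing. Under $\mu_\beta$, the density of $F$ is proportional to $e^{-\beta t}v'(t)$.

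For a locally Lipschitz vector field $\xi:\Omega\to V$, the divergence theorem and the coarea formula give
$$\frac{d}{dt}\mathcal I_t(dF(\xi))=\mathcal I_t(\operatorname{div}\xi),\qquad\text{hence}\qquad\beta\,\mathrm E\,dF(\xi)=\mathrm E\operatorname{div}\xi . \tag{4}$$
The second form is the Laplace transform of the first, and holds when the integrands are integrable. For $\xi=Z$ we have $dF(\xi)=q$, and $q\ge F$ by convexity. Therefore
$$\frac d{dt}\mathcal I_t(q)=mv,\qquad \beta\,\mathrm Eq=m,\qquad b(t)\le m/t. \tag{5}$$

We write $\preceq$ for stochastic order between random variables.

**Lemma 2.3.** Let $v_1,v_2$ be increasing $C^1$ functions on $(0,\infty)$ that vanish at $0$. Let $T_i$ have density proportional to $e^{-\beta t}v_i'(t)$. If $v_1'/v_1\le v_2'/v_2$, then $T_1\preceq T_2$.

*Proof.* Fix $s$, and rescale so that $v_1(s)=v_2(s)$. Then $v_1\ge v_2$ below $s$ and $v_1\le v_2$ above $s$. The odds of $T_i\le s$ are
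$$\frac{e^{-\beta s}v_i(s)+\beta\int_0^se^{-\beta t}v_i(t)\,dt}{\beta\int_s^\infty e^{-\beta t}\{v_i(t)-v_i(s)\}\,dt},$$
which is at least as large for $i=1$ as for $i=2$. ∎

## 3 Distribution under Gaussian returns

The results of this section assume the model of Section 2 and a true hypothesis $H_0$ as in Definition 2.1. The longer proofs are in the appendix.

**Theorem 3.1.** There is an absolute constant $C$ such that $\mathrm E[\nu D]\le m+Cm^{3/2}/\nu$ and, whenever $\nu>C\sqrt m$,
$$\mathrm E\exp\{s(\nu-C\sqrt m)D\}\le(1-2s)^{-m/2},\qquad0\le s<\tfrac12 .$$
In that case, for all $t>0$,
$$\Pr\{(\nu-C\sqrt m)D\ge m+2\sqrt{mt}+2t\}\le e^{-t}.$$

The proof draws one further Gaussian observation, with precision matrix $X$, and moves $X$ by a small Newton step. The step has length about $\sqrt m/\nu$, so a Taylor expansion is accurate even when $X$ is far from the identity.

**Theorem 3.2.** We have
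$$\frac{\chi^2_m}{\nu+90(r+4)}\ \preceq\ D\ \preceq\ \frac{\chi^2_m}{\nu-15(r+2)},$$
where the upper bound requires $\nu>15(r+2)$. For every $\nu>0$ we also have $D\preceq\chi^2_{2m}/\nu$.

The last bound uses only convexity, and belongs with known facts on the information content of log-concave densities. [10] The work in both theorems lies in passing from $2m$ to Wilks' $m$.

**Corollary 3.3.** For an absolute constant $C$,
$$\sup_t|\Pr\{\nu D\le t\}-\Pr\{\chi^2_m\le t\}|\le Cr\sqrt m/\nu .$$
In particular, if $a=0$, $m$ is fixed and $d/n\to c<1$, then $-2\log\Lambda\rightsquigarrow\chi^2_m/(1-c)$.

*Proof.* We may assume that $r/\nu$ is small. The two scale factors in Theorem 3.2 are then $\nu^{-1}\{1+O(r/\nu)\}$, and the density of $\log\chi^2_m$ is $O(\sqrt m)$. ∎

So the uncorrected test is too liberal whenever $0<c<1$. Let $\chi^2_{m,\alpha}$ denote the upper $\alpha$ quantile.

**Corollary 3.4.** Along any sequence of models and true hypotheses with $m/\nu\to0$, and for fixed $\alpha\in(0,1)$,
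$$\limsup\Pr\{\nu D>\chi^2_{m,\alpha}\}\le\alpha .$$

Section 5 shows that the condition $m/\nu\to0$ cannot be relaxed to $m=O(\nu)$.

**Caution.** The constants are not optimized, and for decomposable graphs the exact law is preferable. The correction of order $\sqrt m$ is proved for moment generating functions. We have not proved it for stochastic order, except when $r=O(\sqrt m)$.

## 4 Extensions

### 4.1 Inequality constraints

Pav notes that Wilks' theorem fails when the parameter lies on the boundary of the null hypothesis. [16] The upper bounds above do not need an interior point.

**Corollary 4.1.** Let $a_*=(\operatorname{tr}A_j\Theta^{-1})_{j\le m}$. Let $c_\alpha$ be the smallest of
$$\frac{\chi^2_{m,\alpha}}{\nu-15(r+2)},\qquad\frac{m+2\sqrt{m\log(1/\alpha)}+2\log(1/\alpha)}{\nu-C\sqrt m},\qquad\frac{\chi^2_{2m,\alpha}}{\nu},$$
among those with a positive denominator. Then $\{a:D(a)\le c_\alpha\}$ is a convex confidence region for $a_*$, with coverage at least $1-\alpha$. For any closed $\mathcal C\subset\mathbb R^m$, rejecting $a_*\in\mathcal C$ when $\inf_{a\in\mathcal C}D(a)>c_\alpha$ is a test of level $\alpha$.

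*Proof.* The function $D$ is a supremum of affine functions of $a$. Apply the theorems to $D(a_*)$. ∎

This gives a finite-sample test, generally conservative, that the Markowitz portfolio is long only.

### 4.2 Random features

Suppose the features and weights are random, but independent of the whole sequence of standardized errors $s_i(x_i-Bf_i)$. Then all the results hold conditionally, and so unconditionally. They apply to linear hypotheses on the Markowitz coefficient $\Sigma^{-1}B$ and the precision matrix.

**Caution.** Lagged returns are not features of this kind. Nor do we cover constraints on the upper left block of $\Theta^{-1}$, which holds the squared Sharpe ratio, or tests of one constrained model against another.

## 5 Examples

### 5.1 A specified block of the precision matrix

Let $H_0$ specify an $\ell\times\ell$ principal block of $\Sigma^{-1}$, so that $m=\ell(\ell+1)/2$ and $r=\ell$. In Lemma 2.2, $V$ consists of all symmetric matrices supported on an $\ell$-dimensional subspace. On that subspace, $\nu X$ is standard Wishart with $\nu+\ell+1$ degrees of freedom. Bartlett's decomposition gives
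$$\nu D\overset d=\chi^2_{\ell(\ell-1)/2}+\sum_{j=1}^\ell\phi(G_j),\qquad\phi(G)=G-\nu-\nu\log(G/\nu),$$
with independent terms, $G_j\sim\chi^2_{N_j}$ and $N_j=\nu+1+j$.

We have $\mathrm E\log G_j\le\log N_j-1/N_j$, and $t-\log(1+t)\ge t^2/(2+2t)$ for $t\ge0$. Hence $\mathrm E\phi(G_j)\ge1+(j^2-1)/(2N_j)$, and
$$\mathrm E[\nu D]\ge m\Big\{1+\frac{\ell-1}{3(\nu+\ell+1)}\Big\}. \tag{6}$$
For $2\le\ell\le\nu$, any multiplier that brings the mean of $D$ down to $m$ must therefore fall short of $\nu$ by order $\ell$. So the corrections in the upper bounds of both theorems are of optimal order.

The Poincaré inequality for the gamma law gives
$$\operatorname{Var}\phi(G_j)\le2\,\mathrm E[G_j\phi'(G_j)^2]\le4+2\ell^2/\nu .$$
Suppose $\ell\to\infty$ and $m/\nu\to c\in(0,\infty)$. The sum over $j$ then has variance $o(m)$. By (6), the limiting rejection rate of the test in Corollary 3.4 is at least $\Pr\{N(c/3,1)>z_\alpha\}>\alpha$, where $z_\alpha$ is the upper normal quantile.

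### 5.2 Zero weights

Let $k=1$, and let $H_0$ state that $m$ given assets have zero weight, so that $r=m$. Here $V=\{ew^\top+we^\top:w\in\mathcal L\}$ for a unit vector $e$ and a subspace $\mathcal L$. Since $a=0$, these matrices are traceless, so $e\perp\mathcal L$ and $F=-\log(1-|w|^2)$.

Thus $e^{-D}\sim\mathrm{Beta}(\nu/2+1,m/2)$, which is the test of Britten-Jones. [4] It follows that
$$\mathrm E[\nu D]\le\nu\log(1+m/\nu).$$
For $m\le\nu$, the lower bound in Theorem 3.2 therefore needs a correction of order $r$. When $\nu^{2/3}\ll m\ll\nu$, the mean is many standard deviations below $m$, so the chi-square test is valid but inaccurate.

### 5.3 Ten constraints on five hundred assets

Take $n=2520$ identically distributed Gaussian returns on $p=500$ assets, and any ten linear constraints. Then $\nu=2018$ and $r\le10$. Rejecting when $1838\,D>\chi^2_{10,\alpha}$ has level at most $\alpha$, for every $\alpha$ and every null population.

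## Appendix A. Matrix derivatives

### A.1 A Newton step

For $U\in V$ put $\hat U=X^{-1/2}UX^{-1/2}$. The Hessian of $F$ is $H_X(U,U')=\operatorname{tr}(\hat U\hat U')$, with norm $|U|_X$. Given $\varepsilon>0$ and $g\in\mathbb R^d$, define $W=W_g(Z)\in V$ by
$$H_X(W,U)=\varepsilon\{g^\top Ug-\operatorname{tr}(YU)\}\qquad\text{for all }U\in V. \tag{7}$$

**Lemma A.1.** Let $E_1,\dots,E_m$ be an $H_X$-orthonormal basis of $V$.

1. In this basis the derivative of $W_g$ is the symmetric matrix $J_{ij}=\varepsilon\delta_{ij}+2\operatorname{tr}(\hat E_i\hat W\hat E_j)$. Its eigenvalues are at least $-2|W|_X$.
2. $\sum_{i,j,l}\{\operatorname{tr}(\hat E_i\hat E_j\hat E_l)\}^2\le m^{3/2}$.
3. The map $Z\mapsto Z+W_g(Z)$ sends $\{|W|_X\le1/10\}$ injectively into $\Omega$.

*Proof.* For part 1, differentiate (7) using $\partial_UY=-YUY$, and note that $|\operatorname{tr}(\hat U\hat W\hat U)|\le|W|_X|U|_X^2$.

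For part 2, let $\Phi=\sum_i\hat E_i\otimes\hat E_i$. This matrix is symmetric with $\operatorname{tr}\Phi^2=m$, and the sum equals $\operatorname{tr}\Phi^3\le m^{3/2}$. This is the familiar spectral bound on the number of triangles in a graph.

For part 3, $X+W$ lies between $\frac9{10}X$ and $\frac{11}{10}X$, so it is positive definite. Suppose $X_1+W_1=X_2+W_2$, and let $\Delta=X_2-X_1=W_1-W_2$. Take hats with respect to $X_1$. The eigenvalues of $I+\hat\Delta$ lie in $[9/11,11/9]$, and $\hat W_2$ has operator norm at most $11/90$. Subtracting the two instances of (7) with $U=\Delta$ gives
$$|\Delta|_{X_1}^2+\operatorname{tr}\{\hat W_2\hat\Delta^2(2I+\hat\Delta)(I+\hat\Delta)^{-2}\}=\varepsilon\operatorname{tr}\{(Y_2-Y_1)\Delta\}\le0 .$$
The trace on the left is at most $3\cdot\frac{11}{90}|\Delta|^2_{X_1}$ in absolute value. Hence $\Delta=0$. ∎

### A.2 Three vector fields

Let $\tau=z/(2+z)$, let $Q=\sum\rho\tau^2$, summed over eigenvalues, and let $N=2m+rq$.

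**Lemma A.2.** There are smooth vector fields $\eta,\xi,\zeta$ on $\Omega$ with $dF(\xi)=2F-q$ and $dF(\zeta)=Q$, such that
$$-3rN\le\operatorname{div}\eta\le rN,$$
$$|\operatorname{div}\xi-\tfrac23dF(\eta)|\le\tfrac53rq+\sqrt{rNQ},$$
$$\operatorname{div}\zeta\le2rq+\sqrt{rNQ}.$$

*Proof.* On $d\times d$ matrices use the inner product $\langle U,U'\rangle=\operatorname{tr}(U^\top YU')$, with norm $\|\cdot\|$ and orthogonal projection $\Pi$ onto $V$. Its advantage is that $dF(U)=\langle Z,U\rangle$ for $U\in V$.

Let $E_i$ now be orthonormal for this inner product at the point considered, and put
$$M=\sum_iE_iYE_i,\qquad L=\sum_iY^{1/2}E_i^2Y^{1/2}.$$
Both are positive semidefinite with trace $m$. For a unit vector $e$, the numbers $e^\top Me$ and $e^\top Le$ are the squared Hilbert–Schmidt norms of the maps $U\mapsto Y^{1/2}Ue$ and $U\mapsto UY^{1/2}e$ on $V$. These maps are contractions of rank at most $r$. So the eigenvalues of $M$ and $L$ are at most $r$, and (3) gives
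$$\operatorname{tr}(YM)\le N,\qquad\operatorname{tr}(YL)\le N,\qquad\|M\|^2\le rN. \tag{8}$$

For a smooth symmetric matrix function $\Psi(Z)$, let $\xi_\Psi=\Pi(X\Psi)$. Equivalently, $\langle\xi_\Psi,U\rangle=\operatorname{tr}(\Psi U)$ for all $U\in V$. Differentiating this in the direction $E_i$, with $U=E_i$, and summing gives
$$\operatorname{div}\xi_\Psi=\sum_i\operatorname{tr}(E_i\,\partial_{E_i}\Psi)+\langle\xi_\Psi,M\rangle. \tag{9}$$
Also $dF(\xi_\Psi)=\operatorname{tr}(\Psi Z)$ and $\|\xi_\Psi\|^2\le\operatorname{tr}(\Psi X\Psi)$.

Work in an eigenbasis of $X$, and let $w_{jl}=\sum_i(E_i)_{jl}^2$. Then
$$y_j\sum_lw_{jl}=L_{jj}\le r,\qquad\sum_lw_{jl}y_l=M_{jj}\le r. \tag{10}$$
If $\Psi=\gamma(Z)$ for a scalar function $\gamma$, the sum in (9) equals $\sum_{j,l}w_{jl}\gamma^{[1]}(z_j,z_l)$, where $\gamma^{[1]}$ is the divided difference. [2, Chapter V] Write $u=zy=1-y$, so that $u^2=\rho y$.

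*The field $\eta$.* Take $\Psi=Y^{1/2}LY^{1/2}$. Then $\operatorname{tr}(\Psi U)=-\partial_U\log\det G$, where $G$ is the Gram matrix of $\langle\cdot,\cdot\rangle$ in a fixed basis of $V$. The function $\log\det G$ is an analogue of Vaidya's volumetric barrier. [19] Differentiating it twice shows that the sum in (9) is
$$\sum_{i,j}\{\|\Pi(E_iYE_j)\|^2-2\|E_iYE_j\|^2\}.$$
Since $\sum_{i,j}\|E_iYE_j\|^2=\operatorname{tr}(M\Psi)\le rN$, this lies in $[-2rN,0]$. Moreover $\|\eta\|^2\le\operatorname{tr}(YL^2)\le rN$. With (8), this proves the first claim. We record that
$$dF(\eta)=\sum_{j,l}w_{jl}u_jy_j. \tag{11}$$

*The field $\xi$.* Take
$$\gamma(z)=\int_0^12s\Big(\frac z{1+sz}-\frac z{1+z}\Big)ds .$$
Then $z\gamma(z)=2\{z-\log(1+z)\}-\rho$, so $dF(\xi)=2F-q$.

Put $\theta=(1-s)/(1+sz)\in[0,1]$. We have $(1+sz)^{-1}=y+\theta u$, and hence $\theta=(1-s)(y+\theta u)$. Substituting these identities gives
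$$\begin{aligned}\gamma^{[1]}(z_1,z_2)&=\int_0^12s\{(y_1+\theta_1u_1)(y_2+\theta_2u_2)-y_1y_2\}\,ds\\&=\tfrac13(u_1y_1+u_2y_2)+\int_0^12s\{(1-s)(\theta_1u_1^2+\theta_2u_2^2)-(\theta_1+\theta_2-\theta_1\theta_2)u_1u_2\}\,ds .\end{aligned}$$
The last integral is at most $\frac56(u_1^2+u_2^2)$ in absolute value. By (10) and (11), the sum in (9) is within $\frac53rq$ of $\frac23dF(\eta)$.

Next, $\gamma=\rho\int_0^12s\theta\,ds$. Symmetrizing under $s\mapsto1-s$ gives
$$(2+z)\int_0^12s\theta\,ds=\int_0^1\frac{s(1-s)(2+z)^2}{1+z+s(1-s)z^2}\,ds\le1 .$$
Since $x\rho=z^2$, we obtain $x\gamma^2\le\rho\tau^2$, so $\|\xi\|^2\le Q$. The second claim now follows from (8) and (9).

*The field $\zeta$.* Take $\gamma=u\tau^2$. Then $z\gamma=\rho\tau^2$ and $x\gamma^2=\rho\tau^4$, so $dF(\zeta)=Q$ and $\|\zeta\|^2\le Q$. The product rule for divided differences gives
$$\gamma^{[1]}(z_1,z_2)=y_1y_2\frac{\tau_1^2+\tau_2^2}2+\frac{(u_1+u_2)(\tau_1+\tau_2)}{(1+x_1)(1+x_2)} .$$
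Because $y\tau^2\le\rho$ and $|\tau|/(1+x)\le|u|/4$, this is at most $\frac12(y_1+y_2)(\rho_1+\rho_2)$. By (10), the sum in (9) is at most $2rq$, which proves the third claim. ∎

## Appendix B. Proofs

By Lemma 2.2, it suffices to prove each statement for $F$ under $\mu_\beta$, with $\beta=\nu/2$, uniformly over $V$. The symbol $\lesssim$ hides absolute constants only.

### Proof of Theorem 3.1

We first show that, for an absolute constant $C_1$ and every $\beta>0$,
$$\mathrm EF\le\frac m{2\beta}+C_1\frac{m^{3/2}}{\beta^2}. \tag{12}$$
For $\beta<\sqrt m$ this follows from $\mathrm EF\le\mathrm Eq=m/\beta$. So assume $\beta\ge\sqrt m$, and write $\mathcal E=m^{3/2}/\beta^2$.

*A further observation.* Draw $Z\sim\mu_\beta$ and, given $Z$, draw $g\sim N(0,Y)$. Define $W$ by (7) with $\varepsilon=1/(2\beta)$. In the basis of Lemma A.1,
$$W=\varepsilon\sum_i\omega_iE_i,\qquad\omega_i=\tilde g^\top\hat E_i\tilde g-\operatorname{tr}\hat E_i,\qquad\tilde g=X^{1/2}g\sim N(0,I).$$
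Given $Z$, the $\omega_i$ are centered, with $\mathrm E\omega_i\omega_j=2\delta_{ij}$ and $\mathrm E\omega_i^4\le60$. Hence, given $Z$,
$$\mathrm E|W|_X^2=2m\varepsilon^2,\qquad\mathrm E|W|_X^4\le60m^2\varepsilon^4,\qquad\mathrm E\operatorname{tr}J^2\le9m^{3/2}\varepsilon^2, \tag{13}$$
the last by parts 1 and 2 of Lemma A.1. Let $\mathcal G$ be the event $|W|_X\le1/10$. Markov's inequality gives
$$\Pr(\mathcal G^c\mid Z)^{1/2}\lesssim m/\beta^2. \tag{14}$$

On $\mathcal G$, define
$$K=\log\det(I+J)-\beta\{F(Z+W)-F(Z)\}.$$
We bound $\mathrm E[K1_{\mathcal G}]$ from both sides.

*Lower bound.* On $\mathcal G$ the eigenvalues of $J$ are at least $-1/5$, so $\log\det(I+J)\ge\operatorname{tr}J-\operatorname{tr}J^2$. Also
$$F(Z+W)-F(Z)=\operatorname{tr}(Z\hat W)+\operatorname{tr}\{\hat W-\log(I+\hat W)\}\le\operatorname{tr}(Z\hat W)+\tfrac12|W|_X^2+|W|_X^3 .$$
Therefore
$$K\ge m\varepsilon-\tfrac\beta2|W|_X^2+\Xi-\operatorname{tr}J^2-\beta|W|_X^3,\qquad\Xi=\operatorname{tr}\Big\{\Big(2\sum_i\hat E_i^2-\beta Z\Big)\hat W\Big\}.$$
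By (13), the last two terms have expectation $\lesssim\mathcal E$ in absolute value.

The term $\Xi$ may be large, but it has conditional mean zero. The matrix $\sum\hat E_i^2$ has Frobenius norm at most $m$, and by (3) that of $Z$ is at most $q+\sqrt q$. So the conditional standard deviation of $\Xi$ is $\lesssim m/\beta+q+\sqrt q$. By (5), this bound has expectation $\lesssim\sqrt m$. Cauchy–Schwarz and (14) now give
$$|\mathrm E[\Xi1_{\mathcal G}]|=|\mathrm E[\Xi1_{\mathcal G^c}]|\lesssim\mathcal E .$$
Likewise $m\varepsilon\Pr(\mathcal G^c)\lesssim\mathcal E$. Altogether,
$$\mathrm E[K1_{\mathcal G}]\ge m\varepsilon-\beta m\varepsilon^2-O(\mathcal E)=\frac m{4\beta}-O(\mathcal E). \tag{15}$$

*Upper bound.* We combine a change of variables with Jensen's inequality, a device also used in free energy estimation. [12] Let $\varphi_Y$ be the $N(0,Y)$ density, and put $\Upsilon=\log\{\varphi_Y(g)/\varphi_I(g)\}$. This is integrable because $\mathrm Eq<\infty$, and
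$$\mathrm E\Upsilon=\tfrac12\mathrm E\operatorname{tr}(Y-I-\log Y)=\tfrac12\mathrm E(q-F).$$
By part 3 of Lemma A.1, applied for each fixed $g$,
$$\mathrm E[e^{K-\Upsilon}1_{\mathcal G}]=\int\varphi_I(g)\int_{|W|_X\le1/10}\mu_\beta(Z+W)\det(I+J)\,dZ\,dg\le1 .$$

Put $\pi=\Pr(\mathcal G^c)$. Since $t\le e^t-1$, we get $\mathrm E[(K-\Upsilon)1_{\mathcal G}]\le\pi$. Since $\mathrm Ee^{-\Upsilon}=1$, Jensen's inequality gives $-\mathrm E[\Upsilon1_{\mathcal G^c}]\le\pi\log(1/\pi)$. As $\pi+\pi\log(1/\pi)\le2\sqrt\pi\lesssim\mathcal E$, we conclude that
$$\mathrm E[K1_{\mathcal G}]\le\tfrac12\Big(\frac m\beta-\mathrm EF\Big)+O(\mathcal E). \tag{16}$$
Comparing (15) with (16) proves (12), and with it the bound on the mean.

*The moment generating function.* Let $c=2C_1\sqrt m$. For $\beta'>c$, (12) gives $\mathrm E_{\beta'}F\le m/\{2(\beta'-c)\}$. The derivative of $\log\int e^{-\beta'F}dZ$ in $\beta'$ is $-\mathrm E_{\beta'}F$. So for $0\le t<\beta-c$,
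$$\log\mathrm E_\beta e^{tF}=\int_{\beta-t}^\beta\mathrm E_{\beta'}F\,d\beta'\le-\frac m2\log\Big(1-\frac t{\beta-c}\Big).$$
Taking $t=2s(\beta-c)$ gives the claim, with $C=4C_1$. The tail inequality is the Chernoff bound for this moment generating function. [13] ∎

### Proof of Theorem 3.2

The bound by $\chi^2_{2m}/\nu$ follows from (5) and Lemma 2.3, with $v_2=t^m$.

*A differential inequality.* Fix $t>0$, and put $b=b(t)$ and $\delta=r/b$. By log-concavity,
$$\int_0^sv\le v(s)/b\qquad(s\le t). \tag{17}$$
Thus for $s\le t$, (5) gives $\mathcal I_s(q)\le mv(s)/b$. It follows that $r\,\mathcal I_s(N)\le\sigma v(s)$, where $\sigma=rm(2+\delta)$.

Let $\kappa=\sup_{s\le t}\mathcal I_s(Q)/v(s)$, which is finite. Apply (4) to $\zeta$, use Cauchy–Schwarz, and integrate using (17). This gives
$$\kappa\le\frac1b\Big(\frac{2rm}b+\sqrt{\sigma\kappa}\Big),\qquad\text{hence}\qquad\sqrt{\sigma\kappa}\le\frac{\sigma+2rm}b .$$
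In the same way, (4) applied to $\eta$ gives
$$-3\sigma v(t)/b\le\mathcal I_t(dF(\eta))\le\sigma v(t)/b .$$
Finally, (4) applied to $\xi$, together with (5), gives $2tv'-mv=\mathcal I_t(\operatorname{div}\xi)$. By Lemma A.2, therefore,
$$-3\sigma-\tfrac{11}3rm\le b(2tb-m)\le\tfrac53\sigma+\tfrac{11}3rm ,$$
which implies
$$-m\delta(10+3\delta)\le2tb-m\le m\delta(7+2\delta). \tag{18}$$

For real $c$, let $v_c(t)=\int_0^ts^{m/2-1}e^{cs}\,ds$ and $b_c=v_c'/v_c$. When $c<\beta$, the law that Lemma 2.3 attaches to $v_c$ is $\chi^2_m/(\nu-2c)$.

*Upper bound.* We claim that
$$b(t)\le\frac m{2t}+\frac{15r}2 .$$
This is clear if $b\le m/(2t)$ or $b\le7r$. Otherwise $m\delta<2rt$ and $7+2\delta<15/2$, so it follows from (18).

Integration by parts shows that $tb_c(t)=m/2+c\bar s$, where $\bar s$ is the mean of the density proportional to $v_c'$ on $(0,t)$. For $c>0$ we have $\bar s\ge tm/(m+2)$. Take $c=15(r+2)/2$. Since $r\le m$, we have $cm/(m+2)\ge15r/2$, so $b\le b_c$. Lemma 2.3 gives the upper bound.

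*Lower bound.* Take $c=-45(r+4)$. We show that $b\ge b_c$. The function $b$ decreases continuously from $\infty$ to $0$, so there is a $t_0$ with $b(t_0)=21r$.

For $t\le t_0$ we have $\delta\le1/21$, and (18) gives $2tb\ge m(1-21\delta/2)\ge m/2$. Thus $\delta\le4rt/m$, $t_0\ge m/(84r)$, and
$$\frac1{b(t)}\le\frac{2t}m(1+21\delta)\le\frac{2t}m\Big(1+\frac{84rt}m\Big).$$
On the other hand,
$$\frac1{b_c(t)}=t\int_0^1s^{m/2-1}e^{|c|t(1-s)}\,ds\ge\frac{2t}m\Big(1+\frac{2|c|t}{m+2}\Big).$$
As $2|c|/(m+2)\ge84r/m$, we have $b\ge b_c$ on $(0,t_0]$.

For $t\ge t_0$, use polar coordinates on $V$. Let $\varrho(t)$ be the radius at which a given ray reaches the level $F=t$. Then $\varrho'/\varrho=1/q$, and $v'(t)$ is the integral of $\varrho^m/q$ over directions. By (3), the derivative of $q$ along the field $Z$ is
$$dq(Z)=\operatorname{tr}\{R(I+Y)\}\le q(3+q). \tag{19}$$
So along each ray $(\log q)'\le3/q+1\le3/t+1$. Hence $t^3e^tv'(t)$ is nondecreasing.

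It follows that $h=v'/v_c'$ satisfies, for $t\ge t_0$,
$$(\log h)'\ge|c|-1-\frac{m+4}{2t_0}\ge|c|-1-42(r+4)\ge0 .$$
We already know that $v(t_0)\le h(t_0)v_c(t_0)$. Integrating $v'=hv_c'$ from $t_0$ gives $v(t)\le h(t)v_c(t)$, which is $b(t)\ge b_c(t)$. Lemma 2.3 completes the proof. ∎

### Proof of Corollary 3.4

Passing to subsequences, we may assume that $m$ is bounded or tends to infinity. The first case follows from Corollary 3.3. In the second, write
$$\nu F=T+\beta\psi,\qquad T=\beta q,\qquad\psi=2F-q .$$

Apply (4) to the field $\phi(T)Z$, with $\phi$ bounded and Lipschitz. Subject to integrability, this gives
$$\mathrm E[(T-m)\phi(T)]=\mathrm E[\Theta_*\,\phi'(T)],\qquad\Theta_*=\beta\operatorname{tr}\{R(I+Y)\}. \tag{20}$$
By (19), $\Theta_*\le3T+T^2/\beta$. Take $\phi(T)=\min(T,T_0)$, for which both sides are finite, and let $T_0\to\infty$. We obtain $(1-1/\beta)\mathrm ET^2\le m^2+3m$. Thus $\mathrm Eq^2\lesssim(m/\beta)^2$, identity (20) holds for all bounded Lipschitz $\phi$, and $\operatorname{Var}T\lesssim m$.

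By (3), $|\Theta_*-2T|\le\beta q(q+\sqrt q)$, whose expectation is $o(m)$ because $m/\beta\to0$. Hence $\mathrm E|\Theta_*/(2m)-1|\to0$. By Stein's lemma, twice this quantity bounds the total variation distance from $(T-m)/\sqrt{2m}$ to the standard normal. [5]

Next, $d\psi(U)=\operatorname{tr}(R\hat U)$, so $|d\psi(U)|\le q|U|_X$. The Brascamp–Lieb inequality bounds $\operatorname{Var}\psi$ by $\beta^{-1}$ times the expected squared dual norm of $d\psi$ with respect to $H_X$. [3] Therefore
$$\operatorname{Var}(\beta\psi)\le\beta\,\mathrm Eq^2=o(m).$$

Finally, (5) and (12) give $\mathrm E[\beta\psi]\lesssim m^{3/2}/\beta=o(\sqrt m)$, as an upper bound. So $\nu F\le T+o_P(\sqrt m)$, uniformly in $V$. Since $\chi^2_{m,\alpha}=m+z_\alpha\sqrt{2m}+o(\sqrt m)$, the result follows. ∎
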